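\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\go}{\rightsquigarrow}

\begin{document}

\title{Control sets of linear control systems on $\R^n$.\\ A classification for two classes of systems, without rank conditions.}
\author{Claude}
\date{Autonomous unpublished manuscript}
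\maketitle

\begin{abstract}
We list all the control sets, including those with empty interior, of two classes of linear control systems on $\R^n$ with compact convex control range, and we give a formula for the closure of each one. No rank or general position condition is imposed, and the range need not contain zero. In the first class the matrix is hyperbolic, and either the range is semialgebraic or the imaginary parts of the unstable eigenvalues are commensurable (for instance, all zero). In the second class the matrix may be singular, the range is a polytope, the eigenvalues with nonnegative real part are real, and the matrix is diagonalizable on its unstable subspace or on its generalized kernel.
\end{abstract}

\section{Introduction}

A system with limited inputs can seldom be steered between two arbitrary states. Its long-term behavior is organized instead by its control sets, the maximal regions in which it can remain and move approximately from any point to any other. We study them for the linear control system (LCS)
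\begin{equation}
\dot v(t)=Av(t)+Bu(t),\qquad v(t)\in\R^n,\quad u(t)\in\Omega,\tag{$\Sigma_{\R^n}$}
\end{equation}
where $\Omega\subset\R^m$ is nonempty, compact and convex.

When $\Omega$ is a neighborhood of zero and the Kalman rank condition holds, exactly one control set has nonempty interior \cite[Example 3.2.16]{CK}. For such $\Omega$, Colonius, Santana and Viscovini \cite{CSV} describe the control set through the origin and the unique chain control set without the rank condition. Hu and Lin \cite{HL} describe the boundary of the null controllable region by extremal trajectories, and Brammer \cite{Br} treats controllability with one-sided controls. These results do not list the remaining control sets.

Such lists are known for $n=2$ and $m=1$, under the rank condition. For nonreal eigenvalues, Ayala, Da Silva and Mamani \cite{ADM} found that the periodic orbit bounding the open control set of an unstable system is a second control set. The real case is due to Ayala, Da Silva and Rojas \cite{ADR}. For $\det A>0$ they parametrize the interior of the main control set by a diffeomorphism and, in the unstable case, find two one-point control sets on its boundary. For $\det A=0$ they show that the answer depends on the position of zero relative to $\Omega$.

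We extend this classification to all $n$ and $m$, with no condition on $B$, on the position of zero, or on the position of the faces of $B\Omega$ relative to the invariant subspaces of $A$. There are two main results.

Theorem \ref{singular} allows $\det A=0$. It assumes that $\Omega$ is a polytope, that the eigenvalues with nonnegative real part are real, and that $A$ is diagonalizable on its unstable subspace or on its generalized kernel. The control sets are then indexed by certain pairs formed by a face of $B\Omega$ and an affine subspace.

Theorem \ref{hyperbolic} treats hyperbolic matrices. It assumes that $\Omega$ is semialgebraic or that the imaginary parts of the unstable eigenvalues are commensurable, and it is false if this assumption is simply deleted. The control sets correspond to the faces of a convex body that pass an integral test, taken modulo a torus of rotations. If the unstable eigenvalues are real, every compact convex $\Omega$ is allowed, and we parametrize the relative interior of every control set by an explicit diffeomorphism.

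Both theorems give the closure and an explicit dense subset of each control set. For polytopes and hyperbolic matrices with real unstable eigenvalues, we also decide which boundary points belong to it. Two phenomena absent from \cite{ADM,ADR} appear already for $n=3$ with a square as control range. A system with real spectrum can have a control set without equilibria, and the number of control sets can change at a $2:1$ resonance between real parts of eigenvalues.

Section 2 fixes the notation and proves the lemmas common to both cases. Section 3 treats the singular case first and then the hyperbolic one.

\section{Linear control systems on $\R^n$ and control sets}

Only $U:=B\Omega$ matters, so we write $\Sigma_{\R^n}$ as $\dot v=Av+\bu(t)$. The \emph{controls} are the measurable functions $\bu:\R\to U$, and $\varphi(t,v,\bu)$ is the solution with initial value $v$. For $X\subset\R^n$ and $t\geq0$ put
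$$\OC_t(X)=\e^{tA}X+\int_0^t\e^{sA}U\,ds,\qquad \OC^+(v)=\bigcup_{t\geq0}\OC_t(v).$$
The integral of a family of sets is the set of integrals of its measurable selections \cite{Au}. For a measurable, integrably bounded family of nonempty compact convex sets it is compact and convex, and its support function is the integral of the support functions. In particular:
\begin{itemize}
\item[(I)] the integral of a selection minimizes a linear functional over the integral of the family if and only if the selection minimizes it almost everywhere.
\end{itemize}
We write $h_X$ for the support function of $X$ and $\ri X$ for its relative interior.

\begin{definition}\label{control}
A \emph{control set} is a nonempty set $\CC\subset\R^n$ that is maximal with the following two properties.
\begin{enumerate}
\item From each $v\in\CC$ some solution stays in $\CC$ for all $t\geq0$.
\item $\CC\subset\overline{\OC^+(v)}$ for each $v\in\CC$.
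\end{enumerate}
\end{definition}

The relation $w\in\overline{\OC^+(v)}$ is transitive, by continuous dependence on initial values. Hence a nonempty set with properties 1 and 2 lies in exactly one control set, and two control sets that can be approached from each other coincide.

Throughout, $A$ has no nonzero purely imaginary eigenvalue. Let $\R^n=V^+\oplus V^0\oplus V^-$ be the splitting into the unstable subspace, the generalized kernel and the stable subspace. We write $v=v^++v^0+v^-$, and use the same superscripts for projections of sets. Let $\pi$ be the projection onto $P:=V^+\oplus V^0$. It maps $\Sigma_{\R^n}$ to an LCS on $P$, the \emph{projected system}. For a nonempty compact convex $F\subset U$ put
$$K^+(F)=-\int_0^\infty\e^{-sA}F^+ds,\qquad K^-(F)=\int_0^\infty\e^{sA}F^-ds.$$

Let $E$ be the real matrix that vanishes on $V^0\oplus V^-$ and acts as $i\operatorname{Im}\lambda$ on the complex generalized eigenspace of each eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Put $S=A-E$. We choose the inner product so that $V^+,V^0,V^-$ are orthogonal and $E$ is skew-symmetric. Then
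$$\T:=\overline{\{\e^{tE}:t\in\R\}}$$
is a torus of orthogonal maps commuting with $S$ and $S^*$, in which every forward orbit of $\e^{tE}$ is dense. If the unstable eigenvalues are real, then $S=A$ and $\T=\{I\}$.

For $p\in P$ and $w\in\R^n$, the function $\ip{p}{\e^{tS}w}$ is a linear combination of monomials $t^j\e^{\lambda t}$ with $\lambda\geq0$. This has three consequences. In them $L\subset P$ is an $S$-invariant subspace, $L^\perp$ is its orthogonal complement in $P$, and ``eventually'' means for all large $t$.
\begin{itemize}
\item[(E1)] The function vanishes identically or has a nonzero limit in $[-\infty,\infty]$ as $t\to\infty$. This limit is infinite if $p\in V^+$.
\item[(E2)] If $w\in P\setminus L$, then $\e^{tS}w=t^j\e^{\lambda t}(d+o(1))$ in $P/L$, where $d$ is an eigenvector of the induced map with eigenvalue $\lambda$. We call $d$ the \emph{leading vector} of $w$.
\item[(E3)] Let $w\in P$ and let $\NC$ be open in $L^\perp$. If $\ip{p}{\e^{tS}w}$ is eventually nonnegative for every $p\in\NC$ and vanishes identically for one $p_0\in\NC$, then $w\in L$. (Take $p=p_0\pm q$ with $q\in L^\perp$ small.)
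\end{itemize}
For a nonempty compact convex set $X$ and $p\in P$, define the \emph{asymptotic face}
$$X[p]=\{w\in X:\ \text{for each }w'\in X,\ \ip{p}{\e^{tS}(w'-w)}\geq0\text{ eventually}\}.$$
Let $q_1,\dots,q_r$ be the coefficients of the monomials in $\e^{tS^*}p$, in decreasing order of growth. Then $X[p]$ is obtained by minimizing $\ip{q_1}{\cdot},\dots,\ip{q_r}{\cdot}$ in succession, so it is a nonempty compact face of $X$. Clearly $X[\e^{\tau S^*}p]=X[p]$.

Finally, we write $v\go_\theta w$ if there are $t_k\to\infty$ with $\e^{t_kE}\to\theta$ and $\dist(w,\OC_{t_k}(v))\to0$. We write $v\go w$ if this holds for some $\theta\in\T$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] If $v\go_\theta w\go_{\theta'}z$, then $v\go_{\theta\theta'}z$. The set $\{\theta:v\go_\theta v\}$ is empty or a group.
\item[(b)] If $v,w$ lie in the same control set, then $v\go w$ and $v\go_Iv$.
\item[(c)] If $v,w$ lie in control sets and $\pi v\go\pi w\go\pi v$ for the projected system, these control sets coincide.
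\item[(d)] Let $X\neq\emptyset$. Suppose that $v\go w$ for all $v,w\in X$, and that each point of $X$ can be steered to a point of $X$ in some time $t\geq1$. Then $X$ lies in a control set.
\item[(e)] If $t_k\to\infty$, $\varphi(t_k,v,\bu_k)\to v$ and $\int_0^{t_k}\dist(\bu_k(s),F)\,ds\to0$, then $v^\pm\in K^\pm(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from continuous dependence. The second holds because a nonempty closed subsemigroup of a compact group is a group.

(b) By property 1 the control set meets every $\OC_t(v)$, and by property 2 the point $w$ can be approached from there. Now use the compactness of $\T$ and (a).

(c) The set $\OC^+(v)^-$ is bounded, so $v\go w'$ for some $w'\in w+V^-$. Solutions from $w$ and $w'$ with the same control are asymptotic, so $w\go w$ gives $w'\go w$. Thus $v\go w$, and likewise $w\go v$.

(d) The union of $X$ with the steering arcs has properties 1 and 2.

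(e) We have $v^+=-\lim\int_0^{t_k}\e^{-sA}\bu_k(s)^+ds$ and $v^-=\lim\int_0^{t_k}\e^{sA}\bu_k(t_k-s)^-ds$. Replacing $\bu_k(s)$ by its nearest point in $F$ does not change these limits.
\end{proof}

\begin{lemma}\label{steer}
Let $F(s)\subset U$, $s\geq0$, be a measurable family of nonempty compact convex sets, and put $D_t=-\int_t^\infty\e^{(t-s)A}F(s)^+ds$. For each compact $X\subset\ri D_0$ there is $t_0\geq1$ with the following property. If $t\geq t_0$, $v^+\in X$ and $y\in D_t$, then $\varphi(t,v,\bu)^+=y$ for some control with $\bu(s)\in F(s)$.
\end{lemma}

\begin{proof}
Put $R_t=-\int_0^t\e^{-sA}F(s)^+ds$, so that $D_0=R_t+\e^{-tA}D_t$. The compact convex subset $R_t+\e^{-tA}y$ of $D_0$ tends to $D_0$ in the Hausdorff metric, uniformly in $y\in D_t$. By separation in the affine hull of $D_0$, it contains $X$ for large $t$. The relation $v^+\in R_t+\e^{-tA}y$ is the assertion.
\end{proof}

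Limits of nonempty closed sets are taken in the sense of Painlev\'e--Kuratowski, that is, pointwise convergence of distance functions. The closed convex sets meeting a fixed closed ball form a compact metrizable space \cite[Chapter 4]{RW}, and $X\mapsto\OC_t(X)$ is continuous. By convexity,
\begin{equation}\label{rec}
X_k\to X,\quad y_k\in X_k,\quad\epsilon_k\to0^+,\quad\epsilon_ky_k\to c\qquad\Longrightarrow\qquad X+\R^+c=X,
\end{equation}
where $\R^+=[0,\infty)$. A \emph{return sequence} is a sequence $t_k\to\infty$ with $\e^{t_kE}\to I$. The next lemma is the tool that shows our lists to be complete.

\begin{lemma}\label{maximal}
Let $V^-=0$ and $x\go_Ix$. Let $\QC$ be the family of those limits of $\OC_t(x)$ along return sequences that contain $x$.
\begin{itemize}
\item[(a)] If $Q'\in\QC$ and $\OC_t(Q')\to Q''\ni x$ along a return sequence, then $Q''\in\QC$.
\item[(b)] The family $\QC$ has a maximal element $Q=\lim\OC_{t_k}(x)$. The largest subspace $L$ with $Q+L=Q$ is $S$-invariant.
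\item[(c)] Let $\NC$ be the set of $p\in L^\perp$ that are positive on all nonzero recession directions of $Q\cap L^\perp$. It is nonempty and open in $L^\perp$, and for $p\in\NC$ the sequence $\min\{\ip{\e^{t_kE}p}{w}:w\in\OC_{t_k}(x)\}$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the continuity of $\OC_t$ and a diagonal argument. Another diagonal argument shows that $\QC$ is compact. Any minimizer $Q$ of the continuous function $Q\mapsto\int\dist(y,Q)\e^{-|y|^2}dy$ is maximal.

Pass to a subsequence along which $\OC_{t_k}(Q)$ converges. The limit contains $Q$, so it equals $Q$ by (a). Hence $X_k:=\e^{-t_kE}\OC_{t_k}(Q)\to Q$, and $X_k+\e^{t_kS}L=X_k$. The Pl\"ucker coordinates of $\e^{tS}L$ are combinations of real monomials $t^j\e^{\lambda t}$. So $\e^{tS}L$ converges as $t\to\infty$, necessarily to an $S$-invariant subspace $L_\infty$. Then $Q+L_\infty=Q$, and $L_\infty=L$ by dimension. (This step is an instance of the description of recurrence on flag manifolds in \cite{FPS}.)

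The recession cone of $Q\cap L^\perp$ is closed and contains no line, so $\NC$ is nonempty and open. Let $p\in\NC$. The sequence in (c) is bounded above because $x\in Q$. If it were unbounded below, a subsequence would give $y_k\in X_k\cap L^\perp$ with $\ip{p}{y_k}\to-\infty$. By (\ref{rec}), a limit $c$ of $y_k/|y_k|$ would be a recession direction with $\ip{p}{c}\leq0$, a contradiction.
\end{proof}

\section{The control sets of $\Sigma_{\R^n}$}

The analysis is divided according to whether $A$ is singular or hyperbolic. Moving the origin to a point $\xi$ replaces $U$ by $U+A\xi$, and all our constructions are compatible with this change.

\subsection{The case $\det A=0$}

In this subsection we assume:
\begin{itemize}
\item[(S)] $U$ is a polytope, the eigenvalues of $A$ with nonnegative real part are real, and $A$ is diagonalizable on at least one of $V^+$ and $V^0$.
\end{itemize}
The last condition is automatic if $V^+=0$, or if $\det A=0$ and $n\leq3$. For an asymptotic face $F$ of $U$, let $M_F$ be the smallest $A$-invariant subspace containing $(F-F)^+$. It is the direction of the affine hull of $K^+(F)$. Put
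$$W_F=\{w\in P:\ \ip{p}{w}=0\text{ for all }p\in P\text{ with }F\subset U[p]\}.$$
This subspace is $A$-invariant, so $W_F=W_F^+\oplus W_F^0$. It contains $\pi(F-F)$, and hence $M_F$.

\begin{definition}
Let $F$ be an asymptotic face of $U$ and let $-A\xi\in F$. The pair $(F,\xi)$ is \emph{admissible} if, for $p\in P$,
$$p\perp M_F\quad\text{and}\quad-A\xi\in U[p]\qquad\Longrightarrow\qquad F\subset U[p].$$
For such a pair we put
$$Y(F,\xi)=K^+(F)\oplus(\xi^0+W_F^0)\oplus K^-(F),\qquad Y^\circ(F,\xi)=\ri K^+(F)\oplus(\xi^0+W_F^0)\oplus K^-(F).$$
\end{definition}

Let $u_1,\dots,u_N$ be the vertices of $U$. Write a control on $[0,t]$ as $\bu(t-s)=\sum_ia_i(s)u_i$, with measurable $a_i\geq0$ of sum one. For $p\in P$,
\begin{equation}\label{pair}
\ip{p}{\varphi(t,v,\bu)}=\ip{p}{\e^{tA}v}+\sum_i\int_0^ta_ig_i\,ds,\qquad g_i(s):=\ip{p}{\e^{sA}u_i}.
\end{equation}
We call $p$ \emph{normalized} if each of $g_i,g_i',\dots,g_i^{(n)}$ either vanishes identically or has a positive lower bound on $[0,\infty)$. If all $g_i$ are eventually nonnegative, their leading terms show that $\e^{\tau A^*}p$ is normalized for all large $\tau$.

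In the next two lemmas $V^-=0$, the pair $(F,0)$ is admissible, $M=M_F$ and $W=W_F$. Thus
\begin{equation}\label{adm}
p\perp M\quad\text{and}\quad0\in U[p]\qquad\Longrightarrow\qquad p\perp W.
\end{equation}
Let $|q|_X$ be the norm of the orthogonal projection of $q$ onto a subspace $X$, and put
$$\mu(t,p)=\int_0^t\max_i(-g_i(s))\,ds,\qquad\beta(t,p)=|p|+\mu(t,p)+|\e^{tA^*}p|_M.$$
The integrand is nonnegative because $0\in U$.

\begin{lemma}\label{observe}
If $t_k\to\infty$ and $\beta(t_k,p_k)$ is bounded, then $|p_k|_W\to0$ and $|\e^{t_kA^*}p_k|_{W^0}\to0$.
\end{lemma}

\begin{proof}
A limit point $p$ of $(p_k)$ is orthogonal to $M$, since $\e^{-tA}\to0$ on $M$. It also satisfies $\sup_t\mu(t,p)<\infty$, so $0\in U[p]$ by (E1). Now (\ref{adm}) gives $|p_k|_W\to0$. If $A$ vanishes on $V^0$ we are done, so assume that $A$ is diagonalizable on $V^+$.

\emph{Step 1: a relation.} Let $W'$ be an invariant subspace with $M\subset W'\subsetneq W$. For $u_i\notin W'$ let $d_i$ be the leading vector of $u_i$ in $P/W'$. We claim that, for some nonempty set $J$ of such indices,
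\begin{equation}\label{relation}
\sum_{i\in J}b_id_i=0,\qquad b_i>0,\quad d_i\in W/W'.
\end{equation}
If the $d_i$ satisfied no nontrivial nonnegative relation, the vectors $p\perp W'$ with all $\ip{p}{d_i}>0$ would form a nonempty open subset of $W'^\perp$. By (\ref{adm}) they would be orthogonal to $W$, which is impossible. So a relation with positive coefficients exists. Every $p$ with $F\subset U[p]$ has $\ip{p}{d_i}\geq0$ for all $i$, hence $\ip{p}{d_i}=0$ for $i\in J$. This gives $d_i\in W/W'$.

\emph{Step 2: the unstable part.} Call a sequence \emph{small} if it is $O(\e^{-ct_k})$ for some $c>0$. Let $W_1$ be spanned by the eigenvectors $d\in W^+$ for which $\ip{p_k}{d}$ is small. Then $M\subset W_1$, and there is $\kappa\in(0,1)$ such that
\begin{equation}\label{kappa}
\sup_{0\leq s\leq\kappa t_k}|\e^{sA^*}p_k|_{W_1}\to0.
\end{equation}
Suppose $W_1\neq W^+$, and take $W'=W_1\oplus W^0$ in Step 1. For $i\in J$, the vector $d_i$ is represented by the component of $u_i$ in an eigenspace with eigenvalue $\lambda>0$. This component, again denoted by $d_i$, lies in $W^+\setminus W_1$. The components of $u_i$ with larger eigenvalues lie in $W_1$. Hence, for some $\lambda'\in(0,\lambda)$,
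$$\ip{p_k}{\e^{sA}u_i}=\e^{\lambda s}\ip{p_k}{d_i}+O(\e^{\lambda's}),\qquad0\leq s\leq\kappa t_k.$$
The integral of the left side over $[\kappa t_k-1,\kappa t_k]$ is at least $-\mu(t_k,p_k)$. So the negative part of $\ip{p_k}{d_i}$ is small. Since $\sum b_id_i\in W_1$, the sequence $\sum b_i\ip{p_k}{d_i}$ is small too. Therefore each $\ip{p_k}{d_i}$ is small, contradicting $d_i\notin W_1$. Thus $W_1=W^+$.

\emph{Step 3: the nilpotent part.} Put $c_k=\max_{0\leq s\leq t_k}|\e^{sA^*}p_k|_{W^0}$, and suppose that $c_k\geq\epsilon>0$ along a subsequence. For $w\in W^0$, the polynomials $\tau\mapsto\ip{p_k}{\e^{\tau t_kA}w}/c_k$ have degree less than $n$ and are uniformly bounded on $[0,1]$. Along a further subsequence they converge to polynomials $\phi_w$, linear in $w$ and not all zero. Their derivatives $t_k\ip{p_k}{\e^{\tau t_kA}Aw}/c_k$ are bounded, so $\phi_{Aw}=0$. We may therefore apply Step 1 to
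$$W'=W^+\oplus\{w\in W^0:\phi_w=0\}.$$
For $i\in J$ the eigenvalue of $d_i$ is zero. So $u_i^+\in W^+$, and $d_i$ is represented by $A^ju_i^0/j!\in W^0$ for some $j=j(i)<n$, with $\phi_{d_i}\neq0$. Let $\mathcal I$ denote integration from $0$. By Taylor's formula and (\ref{kappa}),
$$\frac{\ip{p_k}{\e^{\tau t_kA}u_i}}{c_kt_k^j}\longrightarrow j!\,(\mathcal I^j\phi_{d_i})(\tau)\qquad\text{uniformly on }[0,\kappa].$$
The negative part of the left side has integral at most $\mu(t_k,p_k)/(c_kt_k^{j+1})\to0$. Thus $\mathcal I^j\phi_{d_i}\geq0$, and so $\mathcal I^n\phi_{d_i}\geq0$, on $[0,\kappa]$. By (\ref{relation}), $\sum b_i\mathcal I^n\phi_{d_i}=0$. Hence every $\phi_{d_i}$ vanishes, a contradiction. So $c_k\to0$.
\end{proof}

\begin{lemma}\label{reach}
If $x\in\ri K^+(F)\oplus W^0$ and $y\in W$, then $x\go y$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{steer} with $F(s)=F$ to a compact neighborhood of $x^+$ in $M$. For small $w\in M$, an $F$-valued control steers $x^+-\e^{-t_0A}w$ to $0$ in time $t_0$, and so steers $x^+$ to $w$. Hence there are $\eta,C>0$ such that, for each $w\in M$ with $|w|\leq\eta$, the set $\OC_{t_0}(x)$ contains a point $w+w'$ with $w'\in W^0$ and $|w'|\leq C$.

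Suppose that $\dist(y,\OC_{t_0+t_k}(x))\geq\epsilon>0$ for some $t_k\to\infty$. Separation gives unit vectors $p_k$ with
$$\ip{p_k}{y}+\epsilon\leq\min_{z\in\OC_{t_0+t_k}(x)}\ip{p_k}{z}\leq-\mu(t_k,p_k)-\eta|\e^{t_kA^*}p_k|_M+C|\e^{t_kA^*}p_k|_{W^0}.$$
For $q_k=p_k/\beta(t_k,p_k)$ this yields
$$\min(\epsilon,\eta,1)\leq|y|\,|q_k|_W+C|\e^{t_kA^*}q_k|_{W^0}.$$
Since $\beta(t_k,q_k)=1$, this contradicts Lemma \ref{observe}.
\end{proof}

We now show that every recurrent point comes from an admissible pair.

\begin{lemma}\label{necS}
Let $V^-=0$ and $x\go x$. There is an admissible pair $(F,\xi)$ such that $x\in\xi+W_F$ and $x\go y$ for all $y\in\xi+W_F$.
\end{lemma}

\begin{proof}
\emph{Step 1: the face.} Move the origin to $x$, and take $t_k$, $L$ and $\NC$ from Lemma \ref{maximal}. Then $x\go y$ for all $y\in L$. For $p\in\NC$ the integrals $\int_0^{t_k}\min_ig_i\,ds$ are bounded. Eventually $\min_ig_i=g_j$, where $u_j$ is any vertex of $U[p]$. By (E1), $g_j\equiv0$. So all $g_i$ are eventually nonnegative, and (E3) gives
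$$U[p]=U\cap L=:F\qquad\text{for all }p\in\NC.$$
Replacing $\NC$ by $\e^{\tau A^*}\NC$ preserves these two facts, so we may fix a normalized $p\in\NC$. Choose controls with $\varphi(t_k,x,\bu_k)\to x$, and let $a_{k,i}$ be their coefficients in (\ref{pair}). Then $\int_0^{t_k}a_{k,i}g_i\to0$ for all $i$. Hence $\int_0^{t_k}a_{k,i}\to0$ when $u_i\notin F$, and $x^+\in K^+(F)$ by Lemma \ref{basic}(e).

\emph{Step 2: the equilibrium.} Along a subsequence, $t_k^{-1}\int_0^{t_k}a_{k,i}\to\bar a_i$, and $\bar u:=\sum\bar a_iu_i\in F$. We claim that $\bar u\in AL$. Let $\ell\perp AL$ and $\ell_i(s)=\ip{\ell}{\e^{sA}u_i}$. If $u_i\in F$, then $\ell_i$ is constant. If $u_i\notin F$, then $|\ell_i'|\leq Cg_i$ on $[0,\infty)$, because $p\pm\epsilon A^*\ell\in\NC$ for small $\epsilon$ and $g_i$ has a positive lower bound. As $g_i$ is nondecreasing, $|\ell_i(s)|\leq C'(1+s)g_i(s)$. Dividing (\ref{pair}) for $\ell$ by $t_k$ and passing to the limit gives $\ip{\ell}{\bar u}=0$, as claimed.

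Choose $\xi\in L$ with $-A\xi\in\ri(F\cap AL)$, and move the origin to $\xi$. In the new coordinates,
$$F=U\cap L,\qquad0\in\ri(F\cap AL),\qquad\bar u\in F\cap AL,\qquad x\in L,\qquad x^+\in M_F.$$

\emph{Step 3: admissibility.} Now let $p$ be any vector with $p\perp M_F$ and $0\in U[p]$. We show that $p\perp L$, and for this we may assume $p$ normalized. The face $U[p]$ contains $F\cap AL$, hence $\bar u$. Therefore $\bar a_i=0$ whenever $g_i\not\equiv0$.

The function $\psi(t)=\ip{p}{\e^{tA}x}$ is a polynomial, since $x^+\in M_F$. Suppose it has degree $r\geq1$. Formula (\ref{pair}) for $(A^*)^rp$ gives $\int_0^{t_k}a_{k,i}g_i^{(r)}\to0$ for all $i$. If $g_i^{(r)}\not\equiv0$, then $g_i(s)\leq C(1+s)^rg_i^{(r)}(s)$. If $g_i^{(r)}\equiv0$ and $g_i\not\equiv0$, then $g_i(s)\leq C(1+s)^{r-1}$ and $\bar a_i=0$. In all cases $\int_0^{t_k}a_{k,i}g_i=o(t_k^r)$. So (\ref{pair}) gives $\psi(t_k)=o(t_k^r)$, which is absurd.

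Thus $\psi$ is constant. By (\ref{pair}), $\ip{p}{\cdot}$ is bounded below on $\overline{\OC^+(x)}\supset L$. Hence $p\perp L$ and $F\subset U[p]$, so the pair is admissible. The vectors $p$ with $F\subset U[p]$ all lie in $L^\perp$ and include $\NC$. Therefore $W_F=L$.
\end{proof}

\begin{theorem}\label{singular}
Assume {\rm(S)}. For every admissible pair $(F,\xi)$ there is a control set $\CC(F,\xi)$ with
$$Y^\circ(F,\xi)\subset\CC(F,\xi)\subset Y(F,\xi)=\overline{\CC(F,\xi)},$$
and $\Sigma_{\R^n}$ has no other control sets. Moreover, $\CC(F,\xi)=\CC(F',\xi')$ if and only if $F=F'$ and $(\xi-\xi')^0\in W_F$.
\end{theorem}

\begin{proof}
The admissible pairs of the projected system are exactly the projections of those of $\Sigma_{\R^n}$, because $A$ is invertible on $V^-$. Fix an admissible pair and move the origin so that $\xi=0$.

\emph{Existence.} Let $v\in Y^\circ$ and $w\in Y$. There is a solution $\gamma$ on $(-\infty,0]$ with $F$-valued control such that $\gamma(0)=w$ and $\gamma^-$ is bounded. It satisfies $\pi\gamma(s)\in W_F$. By Lemma \ref{reach}, $v\go v_s$ for some $v_s\in\gamma(s)+V^-$, and $v_s^-$ is bounded independently of $s$. The control of $\gamma$ takes $v_s$ to $w+\e^{-sA}(v_s-\gamma(s))$, which tends to $w$ as $s\to-\infty$. So $v\go w$. The $F$-valued controls preserve $W_F\oplus K^-(F)$. Hence Lemmas \ref{steer} and \ref{basic}(d) place $Y^\circ$ in a control set $\CC$.

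\emph{The inclusion $\CC\subset Y$.} Let $v\in Y^\circ$ and $w\in\CC$, and let $p$ be normalized with $F\subset U[p]$. Formula (\ref{pair}) for $\e^{\tau A^*}p$, together with $v\go w$, gives $\ip{p}{\e^{\tau A}w}\geq0$ for $\tau\geq0$. From $w\go v$ we get $\liminf_{t\to\infty}\ip{p}{\e^{tA}w}\leq0$. By (E1) this function vanishes identically, and so $\pi w\in W_F$. Now take a normalized $p$ with $U[p]=F$, and apply (\ref{pair}) to controls realizing $w\go w$. We obtain $\int_0^{t_k}a_{k,i}\to0$ for $u_i\notin F$. Lemma \ref{basic}(e) gives $w\in Y$.

\emph{Completeness.} Let $x$ lie in a control set, and apply Lemma \ref{necS} to $\pi x$. For $v$ in the resulting set $Y^\circ$ we have $\pi x\go\pi v$, and $\pi v\go\pi x$ by Lemma \ref{reach}. So $x\in\CC(F,\xi)$ by Lemma \ref{basic}(c).

\emph{Equality.} The stated condition is sufficient, since it makes the sets $Y^\circ$ equal. Conversely, let $v\in Y^\circ(F,\xi)\cap\CC(F',\xi')$, and put the origin at $\xi'$. By (\ref{pair}), every normalized $p$ with $F'\subset U[p]$ is bounded below on $\OC^+(v)$. By Lemma \ref{reach} it is then orthogonal to $W_F$. So $W_F\subset W_{F'}$, and equality holds by symmetry. Finally, $F=\{u\in U:\pi(Av+u)\in W_F\}$ and $v^0\in\xi^0+W_F^0$, and the same holds for $(F',\xi')$.
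\end{proof}

\begin{remark}
The equilibrium $\xi$ need not belong to $\CC(F,\xi)$. Consider
$$\dot y=y+u_1,\qquad\dot x_1=x_2+u_1,\qquad\dot x_2=-u_2,\qquad(u_1,u_2)\in[0,1]^2.$$
For $p=(a,b,c)$ we have $\ip{p}{\e^{tA}Bu}=(a\e^t+b)u_1-(bt+c)u_2$. The edge $F=\{u_2=0\}$ is an asymptotic face, $M_F$ is the $y$-axis, and $W_F=\{x_2=0\}$. If $a=0$ and $0\in U[p]$, then $b=0$, so $(F,0)$ is admissible. We obtain a control set with closure $[-1,0]\times\R\times\{0\}$. Every equilibrium with $x_2=0$ lies in the positively invariant half-space $\{y\geq0\}$. Hence this control set contains no equilibrium.
\end{remark}

\subsection{The hyperbolic case}

We now assume:
\begin{itemize}
\item[(H)] $A$ has no eigenvalue on the imaginary axis, and either $U$ is semialgebraic or $\dim\T\leq1$.
\end{itemize}
The condition $\dim\T\leq1$ says that the imaginary parts of the unstable eigenvalues are integer multiples of one number. Here $P=V^+$, and we put $K=K^+(U)$.

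\subsubsection{The classification}

For $p\in V^+$, call a control \emph{$p$-extremal} if $\bu(s)\in U[\e^{sE}p]$ for almost all $s$. This family of faces is measurable, since it arises from finitely many successive minimizations \cite[Theorem 14.37]{RW}. Put
$$K_p^+=-\int_0^\infty\e^{-sA}U[\e^{sE}p]^+ds,\qquad K_p^-=\int_0^\infty\e^{sA}U[\e^{-sE}p]^-ds,\qquad Y_p=K_p^+\oplus K_p^-,$$
$$Z_p=\bigcup_{\theta\in\T}Y_{\theta p},\qquad Z_p^\circ=\bigcup_{\theta\in\T}\left(\ri K^+_{\theta p}\oplus K^-_{\theta p}\right).$$
Every control has exactly one solution that is bounded on $\R$, namely
$$\gamma(t)=-\int_t^\infty\e^{(t-s)A}\bu(s)^+ds+\int_{-\infty}^t\e^{(t-s)A}\bu(s)^-ds.$$
As $\bu$ ranges over the $p$-extremal controls, $\gamma(t)$ ranges over $Y_{\e^{tE}p}$.

\begin{definition}
For $t\in\R$ put $\delta(p,t)=\max_{u'\in U}\ip{p}{\e^{tS}(u-u')}$, where $u\in U[p]$. This number is nonnegative and independent of $u$. The vector $p\in V^+$ is \emph{admissible} if
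\begin{equation}\label{test}
\sup_{t>0}\int_0^t\delta(\e^{sE}p,\,t-s)\,ds<\infty.
\end{equation}
\end{definition}

\begin{lemma}\label{faces}
\begin{itemize}
\item[(a)] For any control $\bu$, the point $-\int_0^\infty\e^{-sA}\bu(s)^+ds$ lies in $K[-p]$ if and only if $\bu(s)\in U[\e^{sE}p]$ for almost all $s\geq0$. In particular, $K_p^+=K[-p]$ is a face of $K$.
\item[(b)] The maps $\theta\mapsto K^\pm_{\theta p}$ are continuous in the Hausdorff metric. Hence $Z_p$ is compact and equals $\overline{Z_p^\circ}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply (I) successively to the vectors $q_1,\dots,q_r$ associated with $p$. The point lies in $K[-p]$ exactly when $\e^{-sA}\bu(s)\in(\e^{-sA}U)[p]$ almost everywhere. It remains to note that
\begin{equation}\label{shift}
\ip{p}{\e^{tS}\e^{-sA}w}=\ip{\e^{sE}p}{\e^{(t-s)S}w}.
\end{equation}

(b) The formula for $\gamma(t)$ shows that $Y_{\e^{tE}p}$ is continuous in $t$. This settles the case $\dim\T\leq1$.

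Let $U$ be semialgebraic. The torus $\T$ is a real algebraic set, and $U[\theta p]$ is obtained by minimizing $\theta q_1,\dots,\theta q_r$ in succession. So for fixed $\eta$ the function $H(\theta,\eta)=h_{U[\theta p]}(\eta)$ is semialgebraic in $\theta$. Its discontinuities form a semialgebraic set of dimension less than $\dim\T$. They therefore lie in the zero set of a polynomial that does not vanish identically on $\T$ \cite[Chapter 2]{BCR}. For fixed $\theta_0$, the curve $\e^{sE}\theta_0$ is analytic and dense in $\T$, so it meets this zero set for only countably many $s$.

Let $\eta$ run through a countable dense set, and note that $H$ is uniformly Lipschitz in $\eta$. We find that, for almost every $s$, all the functions $H(\cdot,\eta)$ are continuous at $\e^{sE}\theta_0$. By dominated convergence, the support functions of $K^\pm_{\theta p}$ converge pointwise to those of $K^\pm_{\theta_0p}$ as $\theta\to\theta_0$. For compact convex sets this is Hausdorff convergence.
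\end{proof}

\begin{lemma}\label{core}
If $v^+\in\ri K_p^+$ and $w\in Y_{\theta p}$, then $v\go_\theta w$. The set $Z_p^\circ$ lies in a control set, which we denote by $\CC_p$.
\end{lemma}

\begin{proof}
Choose $t_k\to\infty$ with $\e^{t_kE}\to\theta$. By Lemma \ref{faces}(b) there are bounded solutions $\gamma_k$ with $p$-extremal controls such that $\gamma_k(t_k)\to w$. By Lemma \ref{steer}, for a fixed $t_0$ we can steer $v$ in time $t_0$ to a point of $\gamma_k(t_0)+V^-$. From then on use the control of $\gamma_k$. The difference between the two solutions is uniformly bounded at time $t_0$ and lies in $V^-$, so at time $t_k$ it tends to zero. Thus $v\go_\theta w$.

If moreover $v^-\in K_p^-$, every $p$-extremal control satisfies $\varphi(t,v,\bu)^-\in K^-_{\e^{tE}p}$. So Lemma \ref{steer} steers $v$ to a point of $Z_p^\circ$ in a time $t\geq1$. The same arguments apply to every $\theta p$, and Lemma \ref{basic}(d) concludes the proof.
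\end{proof}

To bound $\CC_p$ from outside, we construct a Lyapunov function. For $q,p\in V^+$ put
$$\sigma(q,v)=h_K(q)-\ip{q}{v},\qquad\rho(p,v)=\sup_{t\geq0}\sigma(\e^{tS^*}p,v).$$
Splitting the integral that defines $K$ at time $s$ gives $K-\OC_s(v)^+=\e^{sA}(K-v^+)$, where the left side is the set of all differences. Taking support functions, and using $A^*=S^*-E$, we get
\begin{equation}\label{key}
\max_{w\in\OC_s(v)}\sigma(\e^{sE}q,w)=\sigma(\e^{sS^*}q,v).
\end{equation}

\begin{lemma}\label{lyap}
\begin{itemize}
\item[(a)] If $v^+\in K$ and $\sigma(\e^{t_kS^*}p,v)$ is bounded along some sequence $t_k\to\infty$, then $v^+\in K_p^+$.
\item[(b)] Let $v^+\in K_p^+$. Then $p$ is admissible if and only if $\rho(p,v)<\infty$.
\item[(c)] Let $p$ be admissible and $v^+\in K_p^+$. If $v\go_\theta w$ and $w^+\in K$, then $w\in Y_{\theta p}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $y\in K$ we have $\ip{p}{\e^{t_kS}(y-v^+)}\leq\sigma(\e^{t_kS^*}p,v)$. By (E1), $\ip{p}{\e^{tS}(y-v^+)}$ is eventually nonpositive. So $v^+\in K[-p]$.

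(b) By (\ref{shift}), $\sigma(\e^{tS^*}p,v)=\int_0^\infty\delta(\e^{sE}p,t-s)\,ds$. The integral over $s>t$ is bounded independently of $t$, because $\e^{-\tau S}$ decays exponentially on $V^+$ as $\tau\to\infty$.

(c) By (\ref{key}), $\rho(\e^{sE}p,z)\leq\rho(p,v)$ for $z\in\OC_s(v)$. The function $\rho$ is lower semicontinuous. Hence (a) and (b) give
\begin{equation}\label{trap}
v\go_{\theta'}z\quad\text{and}\quad z^+\in K\qquad\Longrightarrow\qquad z^+\in K^+_{\theta'p}.
\end{equation}
Let $\varphi(t_k,v,\bu_k)\to w$, with $t_k\to\infty$ and $\e^{t_kE}\to\theta$. A subsequence of $\bu_k(t_k+\cdot)$ converges weak$^*$ to a control $\bu$. For $s\leq0$ we then have $\varphi(t_k+s,v,\bu_k)\to\gamma(s):=\varphi(s,w,\bu)$. So $\gamma^-$ is bounded on $(-\infty,0]$, and $v\go_{\e^{sE}\theta}\gamma(s)$.

Since $w^+\in K$, we can redefine $\bu$ on $(0,\infty)$ so that $w^+=-\int_0^\infty\e^{-sA}\bu(s)^+ds$. Then $\gamma$ is the bounded solution of $\bu$, and $\gamma(s)^+\in K$. By (\ref{trap}), $\gamma(s)^+\in K^+_{\e^{sE}\theta p}$ for all $s\leq0$. Lemma \ref{faces}(a) now shows that $\bu$ is $\theta p$-extremal. Hence $w\in Y_{\theta p}$.
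\end{proof}

\begin{lemma}\label{necH}
Let $V^-=0$ and $x\go_Ix$. There is an admissible $p$ such that $x\in K_p^+$ and $x\go y$ for all $y\in K_p^+$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(e), $x\in K$. Take $\QC$, $Q$, $t_k$, $L$ and $\NC$ from Lemma \ref{maximal}.

\emph{Step 1: the face.} For $p\in\NC$, formula (\ref{key}) shows that $\sigma(\e^{t_kS^*}p,x)$ is bounded. So $x\in K_p^+$ for all $p\in\NC$, and (E3) gives
\begin{equation}\label{inQ}
x\in K_p^+\subset x+L\subset Q\qquad(p\in\NC).
\end{equation}
It remains to find an admissible $p\in\NC$. Note that $K^+_{\e^{sE}p}\subset\OC_s(K_p^+)\subset\OC_s(Q)$. By Lemma \ref{faces}(b), $\dist(x,\OC_s(Q))\to0$ along \emph{every} return sequence.

\emph{Step 2: unbounded directions.} Put $X_s=\e^{-sE}\OC_s(Q)$ and $X=\bigcup_{s\geq0}X_s$. Then $X_s+L=X_s$. Let $\Gamma$ be the closed cone of all limits of sequences $\epsilon_jy_j$ with $y_j\in X$ and $\epsilon_j\to0^+$. For $y\in X_s$ and $\tau\geq0$,
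\begin{equation}\label{push}
\dist(\e^{\tau S}y,X_{s+\tau})\leq\max\{|z|:z\in\OC_\tau(0)\}.
\end{equation}
Thus $\Gamma+L=\Gamma$ and $\e^{\tau S}\Gamma\subset\Gamma$ for $\tau\geq0$. We claim that
\begin{equation}\label{eigen}
d\in\Gamma\quad\text{and}\quad Sd-\lambda d\in L\qquad\Longrightarrow\qquad Q+\R^+d=Q.
\end{equation}

Write $d=\lim\epsilon_jy_j$ with $y_j\in X_{s_j}$. Given $\eta>0$, the minimality of the flow on $\T$ provides a bounded sequence $\tau_j\geq1/\eta$ with $\|\e^{(s_j+\tau_j)E}-I\|<\eta$. We have $\e^{-\lambda\tau_j}\e^{\tau_jS}d\in d+L$. So (\ref{push}) gives points $y_j'\in X_{s_j+\tau_j}$ with $\epsilon_j\e^{-\lambda\tau_j}y_j'\to d$. Letting $\eta\to0$ diagonally, we may assume that $(s_j)$ is a return sequence.

By Step 1 and Lemma \ref{maximal}(a), a subsequence of $X_{s_j}$ converges to some $Q_1\in\QC$. By (\ref{rec}), $Q_1\supset x+L+\R^+d$. The set $L+\R^+d$ is invariant under $\e^{tS}$, so
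$$\OC_{t_k}(Q_1)\supset\OC_{t_k}(x)+\e^{t_kE}(L+\R^+d).$$
A subsequential limit of the left side belongs to $\QC$ and contains $Q+\R^+d$. The maximality of $Q$ proves (\ref{eigen}).

\emph{Step 3: separation.} No nonempty finite sum of vectors $c_i\in\Gamma\setminus L$ lies in $L$. Indeed, their leading vectors $d_i$ in $P/L$ belong to $\Gamma/L$, so by (\ref{eigen}) they are recession directions of $Q/L$. If $\sum c_i\in L$, the $d_i$ with the fastest growth rate have sum zero. Then $Q/L$ contains a line, contrary to the definition of $L$.

Hence the convex hull of the compact set $\{c\in\Gamma\cap L^\perp:|c|=1\}$ misses the origin. Choose $p\in L^\perp$ positive on this set. Since $Q=X_0$, we have $p\in\NC$. Also, $\ip{p}{\cdot}$ is bounded below on $X$, for otherwise there would be a unit vector $c\in\Gamma\cap L^\perp$ with $\ip{p}{c}\leq0$. By (\ref{key}), $\rho(p,x)<\infty$, so $p$ is admissible by Lemma \ref{lyap}(b). Together with (\ref{inQ}), this proves the lemma.
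\end{proof}

We can now prove the main result.

\begin{theorem}\label{hyperbolic}
Assume {\rm(H)}. The control sets of $\Sigma_{\R^n}$ are exactly the sets $\CC_p$ with $p\in V^+$ admissible. For admissible $p$ and $q$:
\begin{itemize}
\item[(a)] $Z_p^\circ\subset\CC_p\subset Z_p=\overline{\CC_p}$;
\item[(b)] $\CC_q\subset\overline{\OC^+(v)}$ for $v\in\CC_p$ if and only if $K_q^+\subset K^+_{\theta p}$ for some $\theta\in\T$;
\item[(c)] $\CC_q=\CC_p$ if and only if $K_q^+=K^+_{\theta p}$ for some $\theta\in\T$.
\end{itemize}
\end{theorem}

\begin{proof}
For each $p\in V^+$ choose $v_p\in\ri K_p^+\oplus K_p^-$. Let $x$ lie in a control set, and let $p$ be given by Lemma \ref{necH} for $x^+$. In the projected system $x^+\go v_p^+$, and $v_p^+\go x^+$ by Lemma \ref{core}. So $x\in\CC_p$ by Lemma \ref{basic}(c).

(a) Every $w\in\CC_p$ satisfies $v_p\go w$ and $w^+\in K$, by Lemma \ref{basic}. Hence $w\in Z_p$ by Lemma \ref{lyap}(c). The rest follows from Lemmas \ref{faces}(b) and \ref{core}.

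(b) If $\CC_q$ can be approached from $\CC_p$, then $v_p\go_\theta v_q$ for some $\theta$. By Lemma \ref{lyap}(c), the face $K^+_{\theta p}$ contains $v_q^+\in\ri K_q^+$, so it contains $K_q^+$. Conversely, this inclusion gives a point $w\in Y_{\theta p}$ with $w^+=v_q^+$, and $v_p\go w\go v_q$ by Lemma \ref{core}.

(c) If $K_q^+=K^+_{\theta p}$, Lemma \ref{core} gives $v_q\go v_{\theta p}\go v_q$, and $v_{\theta p}\in\CC_p$. Conversely, let $v_p\go_\theta v_q\go_{\theta'}v_p$. As in (b), $K_q^+\subset K^+_{\theta p}$. By Lemmas \ref{basic}(a) and \ref{core},
$$v_q\go_{\theta'}v_p\go_{(\theta\theta')^{-1}}v_p\go_\theta v_{\theta p}.$$
So $v_q\go_Iv_{\theta p}$, and Lemma \ref{lyap}(c) gives $K^+_{\theta p}\subset K_q^+$.
\end{proof}

\begin{remark}
The test (\ref{test}) matters even for a square. Let $0<\mu<\lambda$, and consider on $\mathbb C\times\R$ the system
$$\dot z=(\lambda+i)z+u_1,\qquad\dot y=\mu y+u_1+u_2,\qquad(u_1,u_2)\in[-1,1]^2.$$
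For $p=(a,b)$ we have $\ip{p}{\e^{tS}Bu}=(\e^{\lambda t}\operatorname{Re}a+\e^{\mu t}b)u_1+\e^{\mu t}bu_2$. By Lemma \ref{faces}(a), the faces $K_p^+$ fall into six classes modulo $\T$, according to whether $a=0$ and whether $b$ is positive, negative or zero. If $ab=0$, the integrand in (\ref{test}) vanishes. If $ab\neq0$, then
$$\delta(\e^{sE}p,r)=2\max\{0,\ |b|\e^{\mu r}-|\operatorname{Re}(\e^{is}a)|\e^{\lambda r}\}$$
when $b\operatorname{Re}(\e^{is}a)<0$, and $\delta=0$ otherwise. The zeros $s_0$ of $\operatorname{Re}(\e^{is}a)$ are equally spaced. Each one with $t-s_0$ large contributes to (\ref{test}) an amount comparable to $\e^{(2\mu-\lambda)(t-s_0)}$. So the system has exactly six control sets if $\lambda>2\mu$, and exactly four if $\lambda\leq2\mu$.
\end{remark}

\begin{remark}
Hyperbolicity alone is not enough for Theorem \ref{hyperbolic}. On $\mathbb C^2\times\R$, with last coordinate $y$, let $A=\operatorname{diag}(1+i,1+i\sqrt2,1)$. Let $U$ be the convex hull of
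$$\{(z_1,z_2,0):|z_1|,|z_2|\leq1\}\ \cup\ \{(-\e^{is},-\e^{i\sqrt2s},1):0\leq s\leq1\}.$$
Here $S=I$, so $p=(1,1,0)$ is admissible, and $Z_p$ contains points with $y<0$. By Lemma \ref{faces}(a), whose proof uses only hyperbolicity, a solution staying in $Z_p$ has $y=0$ for large times. The half-space $\{y\geq0\}$ is positively invariant, so it contains every control set lying in $Z_p$. Thus $Z_p$ is not the closure of a control set.
\end{remark}

\subsubsection{The subcase of real unstable eigenvalues}

Now $\T=\{I\}$, so (H) puts no restriction on $U$. Call a face of $U$ \emph{admissible} if it equals $U[p]$ for some $p$ with $\int_0^\infty\delta(p,t)\,dt<\infty$. Put $\mathcal G(s)u=\e^{sA}u^-$ for $s\geq0$ and $\mathcal G(s)u=-\e^{sA}u^+$ for $s<0$. The map $f$ below plays the role of the planar diffeomorphism in \cite[Theorem 3.8]{ADR}. Its construction is borrowed from the mean value parametrization of exponential families \cite{BN}.

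\begin{corollary}\label{real}
Let $A$ be hyperbolic with real unstable eigenvalues, and let $U$ be any nonempty compact convex set. There is a bijection $F\mapsto\CC_F$ from the admissible faces of $U$ onto the control sets, with
$$\ri K^+(F)\oplus K^-(F)\subset\CC_F\subset K^+(F)\oplus K^-(F).$$
Let $\nu$ be the uniform probability measure on $F$, and let $H$ be the direction of the affine hull of $\CC_F$. Then
$$f:H\to\ri\CC_F,\qquad f(q)=\int_\R\frac{\int_F\mathcal G(s)u\;\e^{\ip{q}{\mathcal G(s)u}}d\nu(u)}{\int_F\e^{\ip{q}{\mathcal G(s)u}}d\nu(u)}\,ds,$$
is a diffeomorphism.
\end{corollary}

\begin{proof}
Lemma \ref{faces}(a), applied to constant controls, shows that for asymptotic faces $K^+(F')\subset K^+(F)$ if and only if $F'\subset F$. So the first claim follows from Theorem \ref{hyperbolic}.

The map $f$ takes values in $Y=\int_\R\mathcal G(s)F\,ds=\overline{\CC_F}$. It is the gradient of
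$$\Psi(q)=\int_\R\log\left(\int_F\e^{\ip{q}{\mathcal G(s)u}}d\nu(u)\right)ds,$$
which is smooth because $\mathcal G$ decays exponentially. The second derivative of $\Psi$ in a direction $\eta$ is an integral of variances of $\ip{\eta}{\mathcal G(s)u}$. It vanishes only if $\ip{\eta}{\cdot}$ is constant on $Y$, so it is positive definite on $H$. Hence $f$ is an injective local diffeomorphism of $H$ into $\ri Y$.

By dominated convergence, $\Psi(rq)/r\to h_Y(q)$ as $r\to\infty$. For $y\in\ri Y$, the convex function $\Psi-\ip{\cdot}{y}$ therefore tends to infinity along every ray of $H$. It attains its minimum on $H$, and at that point $f=y$.
\end{proof}

For polytopes the boundary points can be decided too. Given an asymptotic face $F$, let $F^*$ be the set of $u\in F$ such that every asymptotic face containing $u$ contains $F$.

\begin{corollary}
Let $A$ be hyperbolic with real unstable eigenvalues, and let $U$ be a polytope. Then the control sets correspond bijectively to the asymptotic faces $F$ of $U$. The set $\CC_F$ consists exactly of the points on those bounded solutions on $\R$ whose control takes values in $F$ and is eventually equal to a constant in $F^*$.
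\end{corollary}

\begin{proof}
For a polytope, $\delta(p,t)=0$ for large $t$, so every asymptotic face is admissible. Lemma \ref{lyap}(c) shows that, for asymptotic faces $F$ and $F'$,
\begin{equation}\label{order}
w\in\CC_F\quad\text{and}\quad w^+\in K^+(F')\qquad\Longrightarrow\qquad F\subset F'.
\end{equation}

Let $u\in F^*$. The equilibrium $v(u)=-A^{-1}u$ lies in some $\CC_{F'}$. Then $u\in F'$ by Lemma \ref{faces}(a), so $F\subset F'$. Since $v(u)^+\in K^+(F)$, (\ref{order}) gives $F'=F$. A bounded solution with $F$-valued control eventually equal to $u$ stays in $\overline{\CC_F}$ and tends to $v(u)$. Adding it to $\CC_F$ preserves properties 1 and 2, so it lies in $\CC_F$.

Conversely, let $v\in\CC_F$. The face of $K^+(F)$ having $v^+$ in its relative interior is obtained by finitely many successive minimizations. By (I) and Lemma \ref{faces}(a), it has the form $-\int_0^\infty\e^{-sA}G(s)^+ds$ for faces $G(s)$ of $F$, and every control with $v^+=-\int_0^\infty\e^{-sA}\bu(s)^+ds$ satisfies $\bu(s)\in G(s)$ almost everywhere. The faces $G(s)$ are determined by the signs of finitely many real exponential polynomials. So $G(s)=G$ is constant for $s\geq s_0$.

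A solution from $v$ that stays in $\CC_F$ is bounded for $t\geq0$. Its control is therefore of the above kind, and its unstable component at time $s_0$ lies in $K^+(G)$. By (\ref{order}), every asymptotic face containing $G$ contains $F$. Thus any $u\in\ri G$ belongs to $F^*$. By Lemma \ref{steer}, an $F$-valued control steers $v^+$ to $v(u)^+$ in finite time, and we continue it by $u$. As $v^-\in K^-(F)$, it extends to negative times as an $F$-valued control whose solution through $v$ is bounded.
\end{proof}

\begin{remark}
The controls in \cite{ADR} are piecewise constant. When $E=0$, Theorems \ref{singular} and \ref{hyperbolic} hold for that class as well. Indeed, the closures of the orbits do not change. For constant $F(s)$, the piecewise constant selections give a dense convex subset of the set $R_t$ in Lemma \ref{steer}, and this subset contains $\ri R_t$. After enlarging $X$ slightly, that lemma thus holds with such controls, and each $Y^\circ$ or $Z_p^\circ$ still lies in a control set. Each control set for this class lies in one of ours, and two distinct ones cannot lie in the same.

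For $n=2$ and $m=1$, with real eigenvalues and the rank condition, the asymptotic faces are $U$ and, if $P\neq0$, its two endpoints. This recovers the lists in \cite{ADR}. It also shows that for $\det A<0$ the two extreme equilibria are one-point control sets, so the uniqueness in \cite[Theorem 3.6]{ADR} must be understood among control sets with nonempty interior. Systems satisfying neither (S) nor (H), in particular those with nonzero purely imaginary eigenvalues, are not classified here.
\end{remark}

\end{document}
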